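# BLIND IDENTIFICATION OF SPARSE DELAY-DOPPLER CHANNELS: THE EXACT TWO-RECEIVER THRESHOLD FOR GENERIC DATA OF PRIME LENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown signal of length $n$ reaches two receivers through unknown channels, each a weighted sum of cyclic delay-Doppler shifts. We determine how many paths can be identified from one noiseless block when $n$ is an odd prime. Suppose the channels have $k<n$ paths in total, at arbitrary unknown grid positions and with generic gains. Then, for almost every input, the sparsest explanation of the outputs is the true one, up to a common scale and shift. This fails for every placement of more than $n$ paths and, if $n\ge5$, for some placements of $n$ paths. A random $\pm1$ input succeeds with high probability when $k\le n/(16\log_2 n)$. The proofs rest on a rank inequality: at prime length, a nonzero channel with $s$ paths has rank at least $n-s+1$. These guarantees concern exhaustive search. When the paths lie in a rectangle of known dimensions with at most $0.085n$ grid points, we prove, for any $n$, that almost every channel pair and input is recovered in polynomially many arithmetic operations.

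***Index Terms*—** Blind Identification, Structured Perturbations, Matrix Identification, Sparse Multipath Channels, Uncertainty Principles

## I. INTRODUCTION

In passive sensing and in communication without pilots, one observes $y=A_0x_0$ while knowing neither the signal $x_0$ nor all of the matrix $A_0$. Pilanci and Arikan [1] asked whether a sparse structured uncertainty in the matrix can be removed exactly, as sparse errors in $y$ can [2]. They proved exact recovery for known $x_0$ and gave an error bound for unknown $x_0$. Their main application was a tall channel matrix with a few unknown delay-Doppler paths, driven by an unknown $\pm1$ sequence, and there the evidence was numerical. This leaves a basic question: how many paths can be identified exactly when the input is unknown?

We study this question in the cyclic delay-Doppler model of [3], [4]. For a known input the answer is well understood, in a line of work that begins with Kailath [5], [6]. At prime length $n$, any $n$ delay-Doppler shifts of a generic vector are linearly independent [7]. Hence almost every channel with fewer than $n$ paths is identifiable. The continuous-time counterpart is in [8].

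For an unknown input, the classical tool is the cross relation $H_2y_1=H_1y_2$ between two receivers [9]. It requires the channels to commute, which delays and Doppler shifts do not. Basis expansion methods [10]–[12] treat paths in a prescribed range of delays and Doppler shifts, under rank hypotheses. Other methods restrict the input to a known subspace [13] or exploit its constellation [14]. Optimal dimension counts are available for ordinary convolution with generic dictionaries [15]. We know of no earlier identifiability threshold for an unrestricted input and paths at arbitrary unknown positions.

We find this threshold for two receivers, noiseless data and odd prime $n$. For generic gains and input, recovery up to a common scale and shift holds for every placement of $k<n$ paths (Theorem 2.5). For $n\ge5$ the bound cannot be raised even by one (Theorem 2.6). The stacked system has $m=2n$ equations and $n$ unknown samples, so the condition reads $k<m-n$. No incoherence or separation of the paths is needed.

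The estimator that reaches the threshold searches over supports. Section III gives a polynomial-time estimator for generic channels confined to a rectangle of at most $0.085n$ points. Section IV treats binary inputs, partly known channels and a single receiver with a generic precoder.

## II. SPARSE DELAY-DOPPLER PERTURBATION THEORY

In this section $n$ is an odd prime. Let $\omega=e^{2\pi i/n}$, and define $(Tx)[t]=x[t-1]$ and $(Mx)[t]=\omega^tx[t]$ on $\mathbb C^n$, with indices modulo $n$. Then $MT=\omega TM$. The shifts
$$\pi(\lambda)=M^qT^l,\qquad \lambda=(q,l)\in\mathbb Z_n^2,$$
form a basis of $\mathbb C^{n\times n}$, and $\pi(\lambda)\pi(\mu)$ is a power of $\omega$ times $\pi(\lambda+\mu)$.

The *paths* of $H=\sum p_\lambda\pi(\lambda)$ are its nonzero terms, the $p_\lambda$ are their *gains*, and $\|H\|_0$ is their number. Let $V(S)$ be the span of $\{\pi(\lambda):\lambda\in S\}$. *Generic* means outside a proper algebraic subset, and hence implies almost every. All dimensions are complex.

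The receivers observe
$$y_1=H_1x_0,\qquad y_2=H_2x_0,\qquad H_j\in V(S_j),\tag{1}$$
where $|S_j|=k_j\ge1$ and $k=k_1+k_2$. The supports may overlap or coincide. The supports, the gains and $x_0$ are all unknown. Consider
$$P_0:\quad\min_{F_1,F_2,x}\ \|F_1\|_0+\|F_2\|_0\quad\text{s.t.}\quad F_1x=y_1,\quad F_2x=y_2 .$$

**Definition 1:** A triple is *equivalent* to the true one if it equals
$$\big(cH_1\pi(\mu),\ cH_2\pi(\mu),\ c^{-1}\pi(\mu)^{-1}x_0\big)\tag{2}$$
for some $c\ne0$ and $\mu\in\mathbb Z_n^2$. The input $x_0$ is *ambiguous* if some feasible triple with at most $k$ paths is not equivalent to the true one.

Equivalent triples have the same outputs and the same sparsity, so they cannot be told apart.

**Case I: $x_0$ is known.** We first bound the null space of a sparse channel. The method is to reduce modulo $n$, which makes delays and Doppler shifts commute.

By Chevalley's extension theorem, $\mathbb C$ has a valuation ring $\mathcal R$ whose maximal ideal contains $n$. Its residue field $\mathbb F$ is algebraically closed of characteristic $n$. Write $\bar a$ for the residue of $a\in\mathcal R$. Then $\omega\in\mathcal R$ and $\bar\omega=1$. Every nonzero complex vector can be *normalized*, that is, scaled so that its entries lie in $\mathcal R$ and their residues are not all zero.

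Fix $\gamma\in\mathbb F$ outside the prime field, and identify $(q,l)\in\mathbb Z_n^2$ with $q+\gamma l\in\mathbb F$. This map is additive and injective. In the ring $\mathcal O=\mathbb F[z]/(z^n)$ put
$$e^{az}=\sum_{i<n}\frac{a^iz^i}{i!}.$$
The binomial theorem gives $e^{az}e^{bz}=e^{(a+b)z}$. Let $\operatorname{ord}f$ be the lowest power of $z$ occurring in $f$, with $\operatorname{ord}0=n$.

**Definition 2:** An operator $P=\sum p_\lambda\pi(\lambda)$ is *integral* if every $p_\lambda$ lies in $\mathcal R$. Its *symbol* is
$$\sigma(P)=\sum_\lambda\bar p_\lambda e^{\lambda z}\in\mathcal O .$$
For a finite set $A\subset\mathbb F$, let $W(A)$ be the span of $\{e^{az}:a\in A\}$.

We use three facts.

- **(F1)** The map $\sigma$ is a ring homomorphism, because $\bar\omega=1$.
- **(F2)** If $|A|=s\le n$, the $e^{az}$ with $a\in A$ form a basis modulo $z^s$, by the Vandermonde determinant. Thus a nontrivial combination of them has order less than $s$. Each order $0,\dots,s-1$ occurs, and the element of order $s-1$ is unique up to scale.
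- **(F3)** If $\operatorname{ord}\sigma(P)=0$, then $P$ has an integral inverse. Indeed, the reduction of $P$ in the commutative algebra $\mathbb F[\mathbb Z_n^2]$ has $n$th power $(\sum\bar p_\lambda)^n\neq0$. So multiplication by $P$ on the free $\mathcal R$-module of integral operators has unit determinant.

**Theorem 2.1:** *(Rank of a Sparse Channel) Let $n$ be an odd prime. Every integral $P$ satisfies*
$$\dim\ker P\le\operatorname{ord}\sigma(P).\tag{3}$$
*Consequently, every nonzero $H\in\mathbb C^{n\times n}$ satisfies*
$$\operatorname{rank}H+\|H\|_0\ge n+1.\tag{4}$$

*Proof:* With $0\le q,l<n$, put
$$P(\alpha,\beta)=\sum p_{ql}\,\alpha^q\beta^lM^qT^l.\tag{5}$$
We have $T^{-1}P(\alpha,\beta)T=P(\omega\alpha,\beta)$ and $MP(\alpha,\beta)M^{-1}=P(\alpha,\omega\beta)$. Therefore
$$\det P(\alpha,\beta)=\Delta(\alpha^n,\beta^n)$$
for some $\Delta\in\mathcal R[X,Y]$.

Let $c=\dim\ker P$. In a suitable basis, $c$ columns of (5) vanish at $(1,1)$, so its determinant vanishes there to order at least $c$. The map $(\alpha,\beta)\mapsto(\alpha^n,\beta^n)$ is locally invertible over $\mathbb C$ at this point. Hence the Taylor coefficients of $\Delta$ at $(1,1)$ of total degree less than $c$ are zero. The same then holds for its reduction $\bar\Delta$.

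Over $\mathbb F$ we have $M=I$ and $(T-I)^n=0$. The reduction of (5) is thus a polynomial in a unipotent matrix, and its determinant is $(\sum\bar p_{ql}\alpha^q\beta^l)^n$. It follows that
$$\bar\Delta(X,Y)=\sum\bar p_{ql}^{\,n}X^qY^l .$$
Its Taylor coefficients at $(1,1)$ are
$$\sum_{q,l}\bar p_{ql}^{\,n}\binom qi\binom lj=\Big(\sum_{q,l}\bar p_{ql}\binom qi\binom lj\Big)^n .$$
So $\sum\bar p_{ql}X^qY^l$ lies in the ideal $(X-1,Y-1)^c$. Substituting $X=e^z$ and $Y=e^{\gamma z}$ gives (3).

For (4) we may assume $\|H\|_0\le n$. Normalize the gains, and apply (3) and (F2). ■

**Remark 1:** For circulant $H$, (4) is Tao's uncertainty principle [16]. The idea of comparing a multiplicity with a number of terms in characteristic $n$ comes from Frenkel's proof of Chebotarëv's theorem [17]. For $H$ of rank one, (4) is the support bound for the short-time Fourier transform [18]. The blind problem needs the stronger form (3), because it involves inverses of channels, which are not sparse.

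**Lemma 2.2:** *Let $\Psi:E\to\mathbb C^{n\times n}$ be linear. Suppose $E$ has a $c$-dimensional subspace whose nonzero elements $F$ satisfy $\dim\ker\Psi(F)<c$. Then*
$$Z_c=\{F\in E:\dim\ker\Psi(F)\ge c\}$$
*has dimension at most $\dim E-c$.*

*Proof:* The set $Z_c$ is a closed algebraic cone. A closed cone of dimension greater than $\dim E-c$ meets every $c$-dimensional subspace in a nonzero point. ■

**Corollary 2.3:** *Let $n$ be an odd prime and $1\le|S|=s\le n$. For each $y$, the set*
$$\{(F,x):0\ne F\in V(S),\ Fx=y\}$$
*has dimension at most $s$. The inputs $x$ whose shifts $\pi(\lambda)x$, $\lambda\in S$, are dependent form a set of dimension at most $s-1$.*

*Proof:* By (4), the span of any $c$ of the shifts satisfies the hypothesis of Lemma 2.2, with $\Psi(F)=F$. A nonzero $F$ has nullity $c<s$. The $F$ of nullity $c$ form a set of dimension at most $s-c$, and each admits at most a $c$-dimensional set of $x$. This proves the first claim. For the second, take $y=0$ and project to $x$. Scaling $F$ shows that every nonempty fiber has positive dimension. ■

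The case $s=n$ gives the known-input theorem of [7].

**Case II: $x_0$ is not known.** Generic $H_1$ and $H_2$ are invertible, since a single shift is. For a candidate pair $F=(F_1,F_2)$ define
$$\Psi(F)=H_1^{-1}F_1-H_2^{-1}F_2.$$
Every feasible triple satisfies
$$\Psi(F)x=0,\qquad x_0=H_1^{-1}F_1x.\tag{6}$$
The next lemma shows that wrong candidates have small null spaces.

**Lemma 2.4:** *Let $k<n$. Fix $S_1',S_2'$ with $|S_1'|+|S_2'|=k$, and put $E=V(S_1')\times V(S_2')$. For generic $(H_1,H_2)\in V(S_1)\times V(S_2)$:*

*(i) For $1\le c\le k-1$, there is a $c$-dimensional subspace $E_c\subset E$ whose nonzero elements satisfy $\dim\ker\Psi(F)<c$.*

*(ii) Every $F\in E$ with $\dim\ker\Psi(F)>k$ is a scalar multiple of $(H_1\pi(\mu),H_2\pi(\mu))$ for some $\mu$.*

*Proof:* Fix a subspace of $E$ and an integer $c$. The requirement that all its nonzero elements have $\dim\ker\Psi(F)<c$ is Zariski open among invertible pairs $(H_1,H_2)$, because projective space is complete. So it suffices to verify each such requirement for one pair.

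We specify this pair through its symbols $h_j=\sigma(H_j)\in W(S_j)$. Residue classes are infinite, so the gains with prescribed residues are Zariski dense, and we may take both $H_j$ invertible. We always choose $\operatorname{ord}h_1=0$. For integral $F$ with symbols $f_1,f_2$, (F1) and (F3) give
$$\sigma\big(H_2\Psi(F)\big)=h_2h_1^{-1}f_1-f_2.\tag{7}$$
By (3), the order of (7) bounds $\dim\ker\Psi(F)$.

Suppose that $B_0,\dots,B_{c-1}\in E$ are integral and that (7) has order $i$ at $B_i$. A nontrivial combination of them, with normalized coefficients, then has order less than $c$. So they are independent, and their span can serve as $E_c$. Write $k_j'=|S_j'|$.

*Step 1: different support sizes.* Suppose $(k_1',k_2')\ne(k_1,k_2)$. By symmetry assume $k_2'<k_2$, and choose $h_2$ of order $k_2'$. By (F2), pairs $(0,F_2)$ supply the orders $0,\dots,k_2'-1$ in (7), and pairs $(F_1,0)$ supply $k_2',\dots,k-1$. This gives $E_c$ for all $c\le k$, which proves both (i) and (ii).

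*Step 2: equal support sizes.* From now on $k_j'=k_j$, and by symmetry $k_2\le k_1$. Choose $h_2$ of order $k_2-1$. Pairs $(0,F_2)$ supply the orders $0,\dots,k_2-1$, and pairs $(F_1,0)$ supply $k_2,\dots,k-2$. This proves (i).

Suppose that $S_j'=S_j+\mu$ for both $j$, with the same $\mu$. The pair $(H_1\pi(\mu),H_2\pi(\mu))$ lies in $E$ and is annihilated by $\Psi$, so it spans a complement of $E_{k-1}$. Any $F$ outside its span has the same image under $\Psi$ as a nonzero element of $E_{k-1}$. In this case (ii) follows from (i).

*Step 3: supports that are not common translates.* It is enough to find a unit $h_1\in W(S_1)$ for which
$$h_2f_1\equiv h_1f_2\pmod{z^{k+1}},\qquad f_j\in W(S_j'),\tag{8}$$
has only the zero solution. Then (7) has order at most $k$ for every normalized $F$, and (ii) follows. The congruence makes sense because $k+1\le n$.

Assume instead that (8) has a nonzero solution for every unit $h_1\in W(S_1)$. We show that the supports are common translates.

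Any solution has $\operatorname{ord}f_2\ge k_2-1$. If $f_2=0$, then $\operatorname{ord}f_1\ge k_1+2$, so $f_1=0$ by (F2). Hence, after scaling, $f_2$ is a fixed element $f^*\in W(S_2')$ of order $k_2-1$. Write $f^*=uh_2$, where the unit $u$ does not depend on $h_1$. Then (8) gives $f_1\equiv uh_1$ modulo $z^{k_1+2}$. The units span $W(S_1)$, so comparing dimensions yields
$$uW(S_1)\equiv W(S_1')\pmod{z^{k_1+2}}.\tag{9}$$

We have $(e^{az})'\equiv ae^{az}$ modulo $z^{n-1}$, and $k_1+1\le n-1$. Thus $W(S_1)$ and $W(S_1')$ are closed under differentiation modulo $z^{k_1+1}$. For $h\in W(S_1)$, (9) shows that $(uh)'$ lies in $uW(S_1)$ modulo $z^{k_1+1}$, and so does $uh'$. Let $\mu$ be the constant term of $u'/u$, and put $v=u'/u-\mu$. We obtain
$$vW(S_1)\subset W(S_1)\pmod{z^{k_1+1}}.\tag{10}$$

Suppose $\operatorname{ord}v=i$ with $1\le i\le k_1$. Choose $h\in W(S_1)$ of order $k_1-i$. Then $vh$ has order exactly $k_1$, which contradicts (10) and (F2). So $u'\equiv\mu u$ modulo $z^{k_1+1}$. Since $1,\dots,k_1+1$ are invertible in $\mathbb F$,
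$$u\equiv u(0)e^{\mu z}\pmod{z^{k_1+2}}.\tag{11}$$

Let $a\in S_1'$. By (9) and (11), the vector $(1,a,\dots,a^{k_1})$ is a combination of the vectors $(1,b,\dots,b^{k_1})$ with $b\in S_1+\mu$. The Vandermonde determinant forces $a\in S_1+\mu$. Hence $S_1'=S_1+\mu$, and in particular $\mu\in\mathbb Z_n^2$.

Finally, (11) gives $f^*\equiv u(0)e^{\mu z}h_2$ modulo $z^{k+1}$. The two sides involve at most $2k_2\le k$ exponentials in all, so their coefficients agree by (F2). Each side has order $k_2-1$ and therefore uses all $k_2$ of its exponentials. Thus $S_2'=S_2+\mu$, a contradiction. ■

**Theorem 2.5:** *(Exact Blind Recovery) Let $n$ be an odd prime, and let $S_1,S_2\subset\mathbb Z_n^2$ be any nonempty sets with $k=|S_1|+|S_2|<n$. For generic gains, the ambiguous inputs lie in an algebraic set of dimension at most $k$. In particular, for generic $x_0$, every minimizer of $P_0$ is equivalent to $(H_1,H_2,x_0)$.*

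*Proof:* Choose the gains so that Lemma 2.4 holds for all of the finitely many pairs $(S_1',S_2')$. Let $x_0\ne0$ be ambiguous, with an inequivalent feasible triple $(F_1,F_2,x)$ having at most $k$ paths. Then $F\neq0$, and $F$ belongs to one of the spaces $E$.

If $F$ had the form in Lemma 2.4(ii), invertibility of $H_1$ would force the triple to be (2). Hence
$$c:=\dim\ker\Psi(F)\le k.\tag{12}$$

For fixed $E$ and $c$, consider all pairs $(F,x)$ with $F\ne0$, $\dim\ker\Psi(F)=c$ and $\Psi(F)x=0$.

- If $c\le k-1$, they form a set of dimension at most $(k-c)+c=k$, by Lemmas 2.2 and 2.4(i).
- If $c=k$, then $F\in Z_{k-1}$, which has dimension at most one. The set has dimension at most $k+1$.

By (6), $x_0$ lies in the image of one of these sets under $(F,x)\mapsto H_1^{-1}F_1x$. This map is constant on the curves $(tF,x/t)$, $t\ne0$. Each image therefore has dimension at most $k$, and so does the closure of their finite union. ■

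**Remark 2:** The dimension bound does not depend on $n$. Recovery thus holds for a generic input from any subspace of dimension greater than $k$, such as a space of zero-padded or band-limited blocks. The estimator need not know the subspace.

**Theorem 2.6:** *(Converse) Let $n$ be an odd prime. If $k>n$, then for all nonempty supports, generic gains and generic $x_0$, the input is ambiguous. If $k=n\ge5$, the same holds for some supports.*

*Proof:* Let $k>n$. Generically, $y_1$ has no zero entry and no zero Fourier coefficient. So there are a diagonal matrix $D$ and a circulant matrix $C$ with $Dy_1=Cy_1=y_2$. The triples $(I,D,y_1)$ and $(I,C,y_1)$ are feasible and have at most $n+1\le k$ paths. If both were equivalent to the true triple, then $D=H_2H_1^{-1}=C$ would be scalar. This would give $k=2$, which is false.

For $k=n\ge5$, let $H_1=p_0I+p_1M$, and let $H_2$ use all powers of $M$ except $M^0$ and $M^2$. Write $R=H_2H_1^{-1}=\sum r_qM^q$. The two missing coefficients of $RH_1$ give
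$$p_0r_0+p_1r_{-1}=0,\qquad p_0r_2+p_1r_1=0,$$
and hence $r_0r_1=r_{-1}r_2$.

Put $F_1=r_{-1}I-r_1M^2$ and $F_2=RF_1$. The coefficients of $M$ and $M^2$ in $F_2$ vanish, so this pair has at most $n$ paths. The operator $F_1$ is generically invertible, as the choice $H_1=I$, $H_2=M$ shows. Thus $(F_1,F_2,F_1^{-1}y_1)$ is feasible. It is not equivalent to the true triple, because $2\ne\pm1$ modulo $n$. ■

**Remark 3:** Neither primality nor genericity of the gains can be dropped from Theorem 2.5. Let $n>4$ be composite with least prime factor $r$, and let both channels be polynomials in $T^{n/r}$, so that $k=2r<n$. Then $(H_1U,H_2U,U^{-1}x_0)$ is feasible, with at most $k$ paths, for every invertible polynomial $U$ in $T^{n/r}$. As for the gains, a common channel $H_1=H_2$ can be absorbed into the input.

## III. PROPOSED ESTIMATOR FOR UNDERSPREAD CHANNELS

In this section $n$ need not be prime. Suppose all paths lie in a rectangle of $L$ consecutive delays and $Q$ consecutive Doppler shifts, with $L$ and $Q$ known. By (2), we may place its corner at the origin.

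### III-A. A Noncommutative Cross Relation

Although $H_2H_1\ne H_1H_2$ in general, the two channels have a common left multiple, as in Ore's theory [19]. Stacking delayed and modulated outputs, and the dimension count below, are familiar from subspace estimation and equalization of doubly selective channels [11], [12]. What we add is a recovery criterion that covers sparse supports, and proofs that its hypotheses hold.

Let $\mathcal A$ be the ring of complex Laurent polynomials in $\xi,\tau$ with $\xi\tau=\omega\tau\xi$. Exponents are not reduced modulo $n$. Leading terms multiply, so $\mathcal A$ has no zero divisors. It acts on $\mathbb C^n$ through $\xi\mapsto M$ and $\tau\mapsto T$.

Let $\mathcal A_{L,Q}$ be the span of the $\xi^q\tau^l$ with $0\le l<L$ and $0\le q<Q$. Regard $H_1,H_2$ as elements of this space. Set
$$L_1=\lfloor(1+\sqrt2)(L-1)\rfloor+1,\qquad L_2=L_1+L-1,$$
and define $Q_1,Q_2$ likewise. Then $L_2<\sqrt2L_1$ and $L_2+1\le(2+\sqrt2)L$, and similarly for $Q$. Therefore
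$$L_2Q_2<2L_1Q_1,\qquad (L_2+1)(Q_2+1)\le LQ/\kappa,\tag{13}$$
where $\kappa=\tfrac32-\sqrt2=0.0857\ldots$

**Algorithm 1. Blind Recovery by Linear Equations**

1. Find a nonzero pair $G_1,G_2\in\mathcal A_{L_1,Q_1}$ with $G_1y_1+G_2y_2=0$.
2. Among $\ell\le L$ and $r\le Q$, minimize $\ell+r$ subject to the existence of a nonzero pair $F_1,F_2\in\mathcal A_{\ell,r}$ with $G_1F_1+G_2F_2=0$ in $\mathcal A$. Take such a pair.
3. Solve $F_1x=y_1$ and $F_2x=y_2$, and return $(F_1,F_2,x)$.

### III-B. Exact Recovery by the Proposed Estimator

**Definition 3:** Nonzero channels $H_1,H_2$ are *coprime* if the matrices $H_1(\alpha,\beta)$ and $H_2(\alpha,\beta)$, defined as in (5), share a nonzero null vector for only finitely many $(\alpha,\beta)\in(\mathbb C\setminus\{0\})^2$. The input is *exciting* if the $L_2Q_2$ vectors $M^qT^lx_0$, with $0\le l<L_2$ and $0\le q<Q_2$, are independent.

For $Q=1$, coprimality is the condition of [9] that the transfer functions share no nonzero root. Excitation is unchanged by a delay-Doppler shift of $x_0$.

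**Theorem 3.1:** *(Polynomial-Time Recovery) Suppose the channels are coprime, $\ker H_1\cap\ker H_2=\{0\}$, and $x_0$ is exciting. Then Algorithm 1 returns a triple equivalent to the true one in $O(n^4)$ exact arithmetic operations.*

*The channel hypotheses hold for almost all gains on any two nonempty supports in the rectangle. If $LQ\le\kappa n$, a generic input is exciting.*

*Proof:* The map $(G_1,G_2)\mapsto G_1H_1+G_2H_2$ takes values in $\mathcal A_{L_2,Q_2}$. By (13) it has a nonzero kernel, so Step 1 has a solution. By excitation, every solution of Step 1 satisfies
$$G_1H_1+G_2H_2=0\quad\text{in }\mathcal A .$$
Both $G_j$ are nonzero, since $\mathcal A$ has no zero divisors.

The ring $\mathcal A$ is free of rank $n^2$ over the central subring $\mathcal Z=\mathbb C[\xi^{\pm n},\tau^{\pm n}]$. Inverting the nonzero elements of $\mathcal Z$ gives a finite-dimensional algebra without zero divisors, hence a division ring. For a solution of $G_1F_1+G_2F_2=0$, put $u=H_1^{-1}F_1$ in this ring. Then
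$$G_2F_2=-G_1H_1u=G_2H_2u,$$
so $F_j=H_ju$ for both $j$.

We claim that $u\in\mathcal A$. Consider the $2n^2\times n^2$ matrix over $\mathcal Z$ of the map $w\mapsto(H_1w,H_2w)$. Evaluated at $(\alpha^n,\beta^n)$, it represents the map
$$X\mapsto\big(H_1(\alpha,\beta)X,\ H_2(\alpha,\beta)X\big)$$
on $\mathbb C^{n\times n}$. By coprimality, its maximal minors have finitely many common zeros in $(\mathbb C\setminus\{0\})^2$. They therefore have no common nonunit factor. By Cramer's rule, each of them multiplies $u$ into $\mathcal A$. Unique factorization in $\mathcal Z$ gives the claim.

Highest and lowest exponents of each variable add under multiplication. So each side of the smallest rectangle containing both $H_ju$ exceeds the corresponding side for the $H_j$ by the spread of that exponent in $u$. The minimum in Step 2 is thus attained only when $u$ is a monomial. Step 3 then has a unique solution, and the output is (2). Excitation implies $L_2Q_2\le n$, so the algorithm solves $O(n)$ linear systems of size $O(n)$.

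Next fix an invertible $H_1$. The zeros of $\det H_1(\alpha,\beta)$ with $\alpha\beta\ne0$ form finitely many irreducible curves. Choose a point on each. At each chosen point, $\det H_2(\alpha,\beta)$ is a nonzero polynomial in the gains of $H_2$, as a single path shows. For generic $H_2$, the two determinants thus have finitely many common zeros. This proves the claim about the gains.

If $LQ\le\kappa n$, then $L_2Q_2\le n$. Let $x_0$ be the indicator of $\{0,L_2,\dots,(Q_2-1)L_2\}$. Its $L_2$ translates have disjoint supports, and on each support the modulations form an invertible Vandermonde matrix. This input is exciting, and hence so is a generic one. ■

## IV. APPLICATIONS

### IV-A. Probability of Exact Recovery for Discrete Inputs

A statement about generic inputs does not cover the $\pm1$ sequences used in [1]. We treat these for both estimators.

**Theorem 4.1:** *(Binary Inputs) Under the hypotheses of Theorem 2.5, with generic gains, at most $n^{8k}$ vectors in $\{\pm1\}^n$ are ambiguous. If $k\le n/(16\log_2n)$, then $P_0$ recovers the channels and a uniformly random sign input, up to equivalence, with probability at least $1-2^{-n/2}$.*

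*Proof:* For each ambiguous sign vector choose a pair $(F,x)$ satisfying (6) and (12). Since $\dim\ker\Psi(F)\le k$, the matrix $\Psi(F)+AB^{\mathsf T}$ is invertible for generic $A,B\in\mathbb C^{n\times k}$. Fix $A,B$ that work for all of the finitely many chosen pairs.

We have $(\Psi(F)+AB^{\mathsf T})x=AB^{\mathsf T}x$. Hence
$$x_0=H_1^{-1}F_1\operatorname{adj}\big(\Psi(F)+AB^{\mathsf T}\big)Aw\tag{14}$$
for some $w\in\mathbb C^k$. For fixed $(S_1',S_2')$, the $n$ entries of (14) are polynomials of degree at most $n+1$ in the $2k$ coordinates of $(F,w)$.

A sign vector is determined by which of its entries equal $1$. By [20], $n$ polynomials of degree at most $d$ in $v$ variables have at most $\binom{nd+v}{v}\le(nd+1)^v$ patterns of vanishing. Apply this to the entries of (14) minus one. There are at most $(2n^2)^k$ pairs of supports, so the number of ambiguous sign vectors is at most
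$$(2n^2)^k(n^2+n+1)^{2k}\le n^{8k}.$$
Dividing by $2^n$ gives the probability bound. ■

**Theorem 4.2:** *(Random Inputs Are Exciting) Let $n$ be arbitrary. Let the entries of $x_0$ be independent, none taking any single value with probability above $\rho$. If $\delta>0$ and*
$$LQ\le(1-\rho-\delta)\kappa n,$$
*then $x_0$ is exciting with probability at least $1-e^{-2\delta^2n}$.*

*Proof:* If $x_0$ is not exciting, there are polynomials $g_l$ of degree less than $Q_2$, not all zero, with
$$\sum_{l<L_2}g_l(\omega^t)\,x_0[t-l]=0\quad\text{for all }t.\tag{15}$$
Shifting $t$ and the index $l$, we may assume $g_0\ne0$.

For $L_2-1\le t\le n$, let $K_t$ be the space of all tuples $(g_l)$ that satisfy (15) at the times $L_2-1,\dots,t-1$. It depends only on $x_0[0],\dots,x_0[t-1]$. Call $t<n$ *active* if some tuple in $K_t$ has $g_0(\omega^t)\ne0$. That tuple satisfies the next equation for only one value of $x_0[t]$. So, at an active time, $\dim K_{t+1}<\dim K_t$ with conditional probability at least $1-\rho$.

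A nonzero $g_0$ has fewer than $Q_2$ roots. Failure of excitation therefore implies at least $n'=n-L_2-Q_2+2$ active times and fewer than $L_2Q_2$ drops in dimension. Its probability is at most
$$\Pr\{\operatorname{Bin}(n',1-\rho)<L_2Q_2\}.$$
By (13), $(1-\rho)n'-L_2Q_2\ge\delta n$. Since $n'\le n$, Hoeffding's inequality completes the proof. ■

In particular, for channels satisfying the hypotheses of Theorem 3.1 and $LQ\le0.04n$, Algorithm 1 succeeds on a random sign input except with probability exponentially small in $n$.

### IV-B. New Paths after a Training Session

In [1], some paths are known and the others form the sparse perturbation. With two receivers, two known paths remove the ambiguity (2).

**Corollary 4.3:** *In the setting of Theorem 2.5, suppose that $k_0\ge2$ of the $k$ paths are known, with their gains, and form the pair $(H_1^0,H_2^0)$. For generic gains and every input that is not ambiguous, the true perturbation and the true input are the only solution of*
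$$(H_j^0+P_j)x=y_j\quad(j=1,2),\qquad\|P_1\|_0+\|P_2\|_0\le k-k_0 .$$

*Proof:* A solution has at most $k$ paths. So it has the form (2) and has exactly $k$ paths. Its perturbation is therefore supported off the known paths, whose gains are unchanged.

Let $a,b$ be two known paths, and let $a',b'$ be the paths that the shift by $\mu$ carries to them. Eliminating $c$ gives
$$p_ap_{b'}=\omega^ip_bp_{a'}$$
for some integer $i$. If $\mu\ne0$, the variable $p_a$ does not occur on the right. Generic gains satisfy none of these finitely many nontrivial relations. So $\mu=0$, and then $c=1$. ■

### IV-C. One Receiver with an Overdetermined System

Redundancy in the transmitted block can replace the second receiver.

**Theorem 4.4:** *Let $n$ be an odd prime, $|S|=k\ge1$, $d\ge1$ and $d+k\le n$. For almost every $H\in V(S)$, known precoder $C\in\mathbb C^{n\times d}$ and $x_0\in\mathbb C^d$, the only solutions of*
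$$FCx=HCx_0,\qquad\|F\|_0\le k,$$
*are $(F,x)=(cH,x_0/c)$ with $c\ne0$.*

*Proof:* After a change of basis, $x_0$ is the first coordinate vector. Write $C=[\,s\ \ C_1]$ and $y=Hs$, which is generically nonzero.

By Corollary 2.3, any $k+1$ shifts of a generic $s$ are independent. For each $S'\ne S$ of size $k$, the space $V(S')s\cap V(S)s$ is therefore a proper subspace of $V(S)s$. So a generic $H$ is the only solution of $Fs=y$ with at most $k$ paths.

Let $\mathcal Y$ be the set of $v$ such that $Fv=y$ for some $F$ with at most $k$ paths. It is invariant under nonzero scaling, and it has dimension at most $k$ by Corollary 2.3. The closure of $\mathcal Y+\mathbb Cs$ is a cone of dimension at most $k+1$ that does not depend on $C_1$.

Since $(k+1)+(d-1)\le n$, a generic $C_1$ is injective and its range meets this cone only at zero. Hence $Cx\in\mathcal Y$ forces $x=x_0/c$ for some $c\neq0$, and then $F=cH$. ■

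## V. CONCLUSION

For noiseless blocks of odd prime length $n$, with generic gains and input, two receivers determine the input and any $k<n$ paths on the delay-Doppler grid, up to a common scale and shift. For $n\ge5$, no larger $k$ works for all supports. Random sign inputs allow $k$ of order $n/\log n$. Generic channels confined to a rectangle of known dimensions with at most $0.085n$ points are recovered in polynomially many arithmetic operations. We have not shown that the full threshold can be reached efficiently, and we give no bound on noise amplification. These questions, and the exact threshold for three or more receivers, remain open.
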